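# Guaranteeing Solvency at Nearly Minimum Cost in Stable, Reciprocal and Diversified Financial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defaults can be self-fulfilling, so a bailout that works in the best equilibrium may fail in the worst. What is the least cash that makes every firm solvent in every equilibrium? The problem is NP-hard in general. We show that an index policy, computed by one linear program, solves it up to a vanishing expected cost per firm. This holds when endowments are independent and bounded and the network is diversified, reciprocal (symmetric after a bounded rescaling) and stable (its spillover matrix has spectral radius at most one). The network need not be random, dense or made of blocks. The threshold of one is sharp. If the radius may exceed it by any fixed amount, estimating the least cost to within a small constant per firm is NP-hard, even on symmetric diversified networks. Without reciprocity, this is NP-hard under any positive bound on the radius.

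## 1 Introduction

A firm in distress loses value, and the firms that hold claims on it share the loss. A group of firms can therefore fail for no other reason than that they fail together. A regulator who cannot choose the equilibrium must inject enough cash to rule this out. How much is enough, and who should receive it? Jackson and Pernoud (2024) posed this problem, showed that it is NP-hard, and solved it on special debt networks such as disjoint cycles and certain core-periphery structures.

Dasaratha, Venkatesh and Vohra (2024), henceforth DVV, start from the same question and propose that diversification can restore a simple answer. They study the equity model of Elliott, Golub and Jackson (2014) on a stochastic block model, and find an index policy for spending a given budget when the *best* equilibrium prevails. The worst equilibrium poses a different problem. In the best equilibrium, the recipients of a bailout can all count on one another. In the worst, some firm must be able to recover first, then another, and so on. The regulator must choose among $n!$ orders of recovery.

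We solve this problem asymptotically when endowments are independent and bounded and three conditions hold. The network is *diversified*: the average Herfindahl index $h$ of in-network ownership is small. It is *reciprocal*: the cross-holdings become symmetric when firms are rescaled by weights with bounded ratios. And it is *stable*: the spillover matrix of DVV, evaluated where endowments are most concentrated, has spectral radius at most one. Under these conditions an index policy makes all firms solvent in every equilibrium, and its expected cost is within $O(n\sqrt h)$ of the minimum (Theorem 1). The benchmark is a regulator who sees every link and endowment and has unlimited computing power. The index is explicit: firms that need cash are ranked by their weight, discounted by a Katz–Bonacich centrality.

The result applies to every stable network built on an undirected graph whose degrees are comparable and grow, however slowly. It extends to stable, sufficiently dense block models whose link probabilities are reciprocal, which includes every two-block structure with links in both directions. For these block models it also solves the budget problem of DVV at the worst equilibrium, up to arbitrarily small errors per firm (Theorem 2).

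Neither stability nor reciprocity can be dropped (Theorem 3). If the spectral radius may exceed one by any fixed amount, the least cost is NP-hard to estimate within a small constant per firm, even on symmetric diversified networks. Without reciprocity the same holds however weak the spillovers are. So diversification alone does not make the problem easy. Among reciprocal diversified networks, spectral radius one is the exact boundary of worst-case tractability.

Ordering problems of this kind arise in contracting with externalities. Bernstein and Winter (2012) link them to feedback arc sets, and Chan (2025) shows that in weighted potential games agents should be ranked by weight. The principal in those models can charge agents as well as pay them. Our regulator cannot, and so the problem is hard even on symmetric networks. Morris, Oyama and Takahashi (2022) obtain a relaxation to random orders by letting the principal design information. Our regulator has only cash. When cash does not pass through to shareholders, the problem is known as least-cost influence. Exact solutions are known on special graphs such as trees and cliques (Cordasco et al., 2015; Günneç, Raghavan and Zhang, 2020). Como, Durand and Fagnani (2026) give bounds and ask for approximation algorithms. Cianfanelli et al. (2026) optimize over type-based interventions on directed configuration models, without a comparison to a planner who sees the graph.

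The argument has three steps.

1. We relax the order, so that each pair of firms may split the role of going first. Under reciprocity, the dual of the resulting linear program assigns each firm a single number, its index. Deriving an index from a dual is in the spirit of Bertsimas and Niño-Mora (1996).
2. The relaxation differs from a true order only among firms with tied indices. We show that a large tie would be a self-sustaining cascade, which stability rules out. This is the main new step.
3. Diversification transfers both solutions to the realized network. The primal becomes a bailout, and the dual becomes a lower bound on all bailouts.

Section 2 sets out the model. Section 3 constructs the policy and applies it to block models and debt networks. Section 4 gives the hardness results.

## 2 The Equity Network Model

There are $n$ firms. Firm $i$ has endowment $e_i\ge 0$ and holds a share $C_{ij}\ge0$ of firm $j$. Each column of $C$ sums to at most $c<1$. A firm whose value is below $v^*$ loses $\beta>0$. An *infusion* is a vector $\iota\ge 0$, and its cost is $\sum_i\iota_i$. An equilibrium after the infusion is a solution of

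$$V=e+\iota+CV-\beta\,\mathbf 1_{\{V<v^*\}}.\tag{1}$$

The equilibria form a lattice. Call $\iota$ a *guarantee* if all firms are solvent in every equilibrium, and let $\mathrm{OPT}$ be the least cost of a guarantee. Write

$$L=(I-C)^{-1},\qquad M=L-I,\qquad W=\beta M,\qquad b_i=v^*+\beta,\qquad \mu=\frac c{1-c}.$$

Thus $W_{ij}$ is the loss that the distress of $j$ imposes on $i$ through direct and indirect holdings. If the firms in $Z$ are putatively insolvent, the values are $V(Z)=L(e+\iota-\beta\mathbf 1_Z)$.

**Recovery orders**

Given a linear order $\prec$ on the firms, consider the requirement

$$\bigl(L(e+\iota)\bigr)_i\ \ge\ b_i+\sum_{j\succeq i}W_{ij}.\tag{2}$$

It says that $i$ reaches $v^*$ even while $i$ and all later firms are in distress. Say that $\iota$ *clears* a set $R$ if $R$ is an initial segment of some order for which (2) holds at every $i\in R$. The first lemma is standard; see Como, Durand and Fagnani (2026) for a version without cross-holdings. Proofs not given in the text are in the appendix.

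**Lemma 1.** *Any set that $\iota$ clears is solvent in every equilibrium, and $\iota$ clears the set of firms solvent in the minimal equilibrium. In particular, $\iota$ is a guarantee if and only if it clears all firms.*

All cash is paid at once, and the order only determines the amounts. Although cash passes through to shareholders, it never pays to fund one firm through another.

**Lemma 2.** *Fix a set $R$ and numbers $r_i$. Any cheapest $\iota\ge0$ with $(L\iota)_i\ge r_i$ for all $i\in R$ has $\iota_i\le r_i^+$ on $R$ and $\iota_i=0$ outside $R$.*

Let $\mathrm{REL}$ be the least cost of an infusion for which there exist $\theta_{ij}\ge0$, with $\theta_{ij}+\theta_{ji}=1$, such that

$$\bigl(L(e+\iota)\bigr)_i\ \ge\ b_i+\sum_jW_{ij}\theta_{ij}\qquad\text{for all }i.\tag{3}$$

This is a linear program. An order gives a feasible $\theta$ with $\theta_{ij}=1$ for $j\succ i$ and $\theta_{ii}=1/2$. Hence $\mathrm{REL}\le\mathrm{OPT}$.

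**Endowments and the three conditions**

Let $e_i=f_i(U_i)$, where the $U_i$ are independent and uniform on $[0,1]$. Each $f_i\colon[0,1]\to[0,e_{\max}]$ has slope at least $a_i>0$, meaning that $f_i(u')-f_i(u)\ge a_i(u'-u)$ for $u<u'$. In other words, $e_i$ has density at most $1/a_i$. The regulator acts after endowments are realized, so $\mathrm{OPT}$ and $\mathrm{REL}$ are random.

*Reciprocity.* There are weights $1\le p_i\le P$ with $C_{ij}p_j=C_{ji}p_i$ for all $i,j$.

For example, let $C_{ij}=cA_{ij}/\deg_j$, where $A$ is the adjacency matrix of an undirected graph. Then the weights are proportional to degrees, and $P$ is the ratio of the largest degree to the smallest.

*Diversification.* The average Herfindahl index $h=\frac1n\sum_{i,j}C_{ij}^2$ is small.

In the example, $h$ is at most the reciprocal of the smallest degree. The condition $h\to0$ is the mean-field condition of Basak and Mukherjee (2017).

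*Stability.* The *spillover matrix* $B=[W_{ij}/a_i]$ has spectral radius $\rho\le1$.

In a block model with linear endowments, $\rho$ is the spectral radius of the spillover matrix of DVV. With nonlinear endowments our condition uses the smallest slope of $f_i$, whereas theirs uses the slope at the equilibrium cutoff.

## 3 Cash Infusions

Throughout this section the network is reciprocal and stable.

**The index program**

Fix $0<\varepsilon\le(1-c)/2$ and put $N=\lceil\varepsilon^{-3}\rceil$. Firm $i$ has *grade* $s_i=s\in\{1,\dots,N\}$ if $1-s/N<U_i\le1-(s-1)/N$. Grade 1 is the richest. For an array $(x_{is})$, write $\bar x_i=\frac1N\sum_sx_{is}$. Define

$$\hat e_{is}=f_i(1-s/N)+\varepsilon(1-s/N),\qquad d_{is}=b_i-\hat e_{is}-(M\bar e)_i,\qquad \eta_s=\varepsilon s/N,$$

where $\bar e_i=\frac1N\sum_s\hat e_{is}$. The $\hat e_{is}$ are rounded endowments, the $d_{is}$ are shortfalls, and the $\eta_s$ break ties. Note that

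$$d_{i,s+1}-d_{is}\ge(a_i+\varepsilon)/N.\tag{4}$$

The primal program is an average of (3) over grades. It chooses *planned cash* $x_{is}\ge0$, slack $w_{is}\ge0$, and $\theta_{is,jr}\ge0$ with $\theta_{is,jr}+\theta_{jr,is}=1$. It minimizes

$$\frac1N\sum_{i,s}\Bigl[x_{is}+\frac{\eta_s(x_{is}-w_{is})}{p_i}\Bigr]$$

subject to

$$x_{is}+(M\bar x)_i-w_{is}=d_{is}+\Theta_{is},\qquad\text{where }\ \Theta_{is}=\frac1N\sum_{j,r}W_{ij}\theta_{is,jr}.\tag{5}$$

The dual program chooses *indices* $t_{is}$ to maximize

$$G(t)=\frac1N\sum_{i,s}\frac{t_{is}d_{is}}{p_i}+\frac1{2N^2}\sum_{i,s,j,r}\frac{W_{ij}}{p_i}\min(t_{is},t_{jr})$$

subject to

$$\eta_s\le t_{is}\le T_i+\eta_s,\qquad\text{where }\ T=p-M\bar t.\tag{6}$$

The objective $G$ is the extension of a supermodular set function in the sense of Lovász (1983). Think of $t_{is}$ as the time at which firm $i$ recovers if it has grade $s$, and of $T_i$ as its *deadline*. Fix optimal solutions of both programs.

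**Lemma 3.** *The two programs have optimal solutions and a common value $\mathrm{VAL}$. At any optimal solutions:*

*(a) $x_{is}>0$ only if $t_{is}=T_i+\eta_s$, and $w_{is}>0$ only if $t_{is}=\eta_s$.*

*(b) If $W_{ij}>0$, then $\theta_{is,jr}=1$ when $t_{jr}>t_{is}$ and $\theta_{is,jr}=0$ when $t_{jr}<t_{is}$.*

*(c) $0<(1-c-\varepsilon c)p_i\le T_i\le p_i$.*

By (b), the fractional order is a true order except among ties. The next lemma shows that ties are small. It is the only place where stability is used, so we prove it here. Let $z_i(\tau)$ be the fraction of grades with $t_{is}=\tau$, and $F_i(\tau)$ the fraction with $t_{is}\ge\tau$. Let $B^\varepsilon=[W_{ij}/(a_i+\varepsilon)]$. Since $a_i\le e_{\max}$, its spectral radius is at most $\rho\,e_{\max}/(e_{\max}+\varepsilon)<1$.

**Lemma 4.** *For every $\tau$, we have $z(\tau)\le\zeta:=\frac3N(I-B^\varepsilon)^{-1}\mathbf 1$.*

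*Proof.* Fix $i$ and consider the grades with $t_{is}=\tau$. By Lemma 3(b), each of them satisfies

$$\sum_jW_{ij}\bigl(F_j(\tau)-z_j(\tau)\bigr)\le\Theta_{is}\le\sum_jW_{ij}F_j(\tau).\tag{7}$$

At most one has $\eta_s=\tau$, and at most one has $T_i+\eta_s=\tau$. The others have $x_{is}=w_{is}=0$ by Lemma 3(a), so $d_{is}=(M\bar x)_i-\Theta_{is}$. By (7), their shortfalls lie in one interval of length $(Wz(\tau))_i$. By (4), there are at most $1+N(B^\varepsilon z(\tau))_i$ of them. Therefore

$$z(\tau)\le\tfrac3N\mathbf 1+B^\varepsilon z(\tau).$$

The claim follows because $(I-B^\varepsilon)^{-1}$ is nonnegative. ∎

**Optimal infusions**

The programs use only the network and the endowment distributions. Once grades are realized, the *index policy* proceeds as follows.

1. Order the firms by increasing index $t_i=t_{is_i}$, breaking ties arbitrarily.
2. Give firm $i$ its planned cash $x_i=x_{is_i}$.
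3. Add the *top-up* $\bigl(b_i+\sum_{j\succeq i}W_{ij}-(L(e+x))_i\bigr)^+$.

Since $L\ge I$ entrywise, the result satisfies (2). Let $\mathrm{IND}$ be its cost. For rational data, and $f_i$ that can be evaluated in polynomial time, the policy is computed in time polynomial in the input size and $1/\varepsilon$.

**Theorem 1.** *Suppose the network is reciprocal and stable, with independent endowments as in Section 2. For every realization the index policy is a guarantee, so $\mathrm{REL}\le\mathrm{OPT}\le\mathrm{IND}$. There is a constant $\Gamma$, depending only on $c,\beta,v^*,e_{\max}$ and $P$, such that*

$$\mathrm{VAL}-\Gamma n(\sqrt h+\varepsilon)\ \le\ \mathbf E[\mathrm{REL}]\ \le\ \mathbf E[\mathrm{IND}]\ \le\ \mathrm{VAL}+\Gamma n(\sqrt h+\varepsilon).$$

*The expected total of the top-ups is at most $\Gamma n(\sqrt h+\varepsilon)$.*

Suppose $h\to0$ and $\varepsilon\to0$ with the other parameters fixed. Markov's inequality then gives $\mathrm{IND}=\mathrm{OPT}+o(n)$ with probability tending to one. The relative loss vanishes whenever $\mathrm{OPT}$ is of order $n$. The regulator can also bound the loss in the instance at hand by computing $\mathrm{REL}$. The constant $\Gamma$ does not deteriorate as $\rho$ approaches one.

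The policy has a simple form.

**Proposition 1.** *Under the assumptions of Theorem 1, for each firm $i$:*

*(i) The index $t_{is}$ is nondecreasing in $s$, so richer grades recover earlier.*

*(ii) There is a cutoff such that richer grades receive no planned cash and all other grades have index in $[T_i,T_i+\varepsilon]$. Planned cash is $x_{is}=(d_{is}+\Theta_{is}-(M\bar x)_i)^+$.*

*(iii) The deadline is*

$$T_i=p_i(1-\pi_i),\qquad \pi=\sum_{\ell\ge1}(C^\top)^\ell\sigma,\qquad \sigma_j=\bar t_j/p_j.$$

A firm above its cutoff is rescued by spillovers. Any other firm waits until its deadline and is paid what it is then expected to lack. The number $\sigma_j$ is the shadow value of a unit of income at firm $j$. So $\pi_i$ is a weighted Katz–Bonacich centrality: it values the part of a payment to $i$ that reaches the direct and indirect owners of $i$. Firms of low weight and high centrality come first.

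**Example 1.** Consider one block, with $C_{ij}=c/n$ and $f_i(u)=e^0+au$. Then $\rho=\beta\mu/a$, which we take to be below one. The sum in (2) depends only on a firm's place in the order. By convexity of the positive part, it is optimal for the richest to go first. As $n\to\infty$, the firm at quantile $u$ recovers while a fraction $u$ is in distress, and it receives

$$\iota(u)=(a-\beta\mu)(y-u)^+.$$

Here $y$, assumed interior, solves

$$e^0+(a-\beta\mu)y+\mu\bigl(e^0+\tfrac a2+\tfrac12(a-\beta\mu)y^2\bigr)=v^*+\beta.$$

After the infusion, the recipients' endowments have slope $\beta\mu$. Their spillover coefficient is thus exactly one, and each recovery just suffices to trigger the next. At the best equilibrium, by contrast, DVV raise the recipients to a common endowment. That would waste cash here. The first recipient must be able to recover without the others, so the others would be overpaid.

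**Example 2.** Take the core-periphery structure of DVV, with a core (block 1) and a periphery (block 2) of equal size. Holdings are proportional to $g_{k\ell}$ within each column, with $g_{22}=0$ and $g_{12},g_{21}>0$. Reciprocity holds with $p_2/p_1=g_{21}/(g_{11}+g_{21})$. Suppose the network is stable and

$$\frac{g_{11}}{g_{11}+g_{21}}>c.$$

Then $p_2<(1-c)p_1$. By Lemma 3, for small $\varepsilon$ the whole periphery recovers before any core firm that receives planned cash. This is an equity counterpart of the periphery-first result of Jackson and Pernoud (2024).

**Cash infusions in random networks**

A directed random graph is not exactly reciprocal, but reciprocity on average suffices. Fix $m$ blocks whose shares of the firms converge to positive limits. For $i$ in block $k$ and $j$ in block $\ell$, let $A_{ij}=1$ independently with probability $q_ng_{k\ell}$, where $g$ is fixed and has no zero column. Put $\deg_j=\sum_iA_{ij}$ and $C_{ij}=cA_{ij}/\deg_j$, with $0/0=0$. The *block-regular clique* of DVV is $\overline C_{ij}=c\,\mathbf E A_{ij}/\mathbf E\deg_j$. Endowments are independent of the links, and $f_i$ and $a_i$ depend only on the block of $i$.

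**Theorem 2.** *Suppose that $nq_n/\log^2n\to\infty$, that $g_{k\ell}\nu_\ell=g_{\ell k}\nu_k$ for some positive $\nu_1,\dots,\nu_m$, and that $\overline C$ is stable. Compute indices and planned cash from $\overline C$ with $\varepsilon=n^{-1/4}$, and compute top-ups from $C$. With probability tending to one:*

*(a) The index policy is a guarantee and costs $\mathrm{OPT}+o(n)$.*

*(b) Fix $K,\gamma>0$. One can find in polynomial time an endowment cutoff for each block such that the index policy for the firms above the cutoffs costs at most $(K+\gamma)n$. It leaves at most $\gamma n$ fewer firms solvent in the minimal equilibrium than the best infusion of cost at most $Kn$.*

The condition on $g$ holds if $g$ is symmetric. It also holds if the links between distinct blocks run both ways and form a tree. In these models, seeing the realized links matters only for the vanishing top-ups.

**Debt networks**

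In the model of Jackson and Pernoud (2024), bank $j$ owes $W_{ij}$ to bank $i$, with $W_{ii}=0$. It pays in full if solvent and pays nothing otherwise. Let $b_i$ be the liabilities of $i$ less the face value of its claims. Guarantees are then described by (2) with $C=0$. This is also the least-cost influence problem.

**Corollary 1.** *Consider a debt network with independent endowments as in Section 2 and bounded claims and liabilities per bank. Suppose that $W_{ij}p_j=W_{ji}p_i$ with $1\le p_i\le P$, and that $[W_{ij}/a_i]$ has spectral radius at most one. Then Theorem 1 holds with $h=\frac1n\sum_{i,j}W_{ij}^2$ and with $\Gamma$ depending on these bounds, and $T_i=p_i$. If $W$ is symmetric, then*

$$\mathrm{REL}=\max_{Z}\Bigl\{\sum_{i\in Z}(b_i-e_i)+\frac12\sum_{i,j\in Z}W_{ij}\Bigr\}.$$

So in a symmetric, stable and diversified debt network, one set of banks determines the cost of a guarantee up to $o(n)$. The cost is the net shortfall of that set plus half of its internal debt.

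## 4 The Limits of Index Policies

Under the assumptions of Theorem 1, with $h\to0$, the value $\mathrm{VAL}$ estimates $\mathbf E[\mathrm{OPT}]$ to any fixed accuracy per firm in polynomial time. The next result shows that this requires both reciprocity and stability, unless $\mathrm P=\mathrm{NP}$.

**Theorem 3.** *Fix $\xi>0$ and either of the following classes of equity networks, with $h\le n^{-1/2}$ and piecewise linear $f_i$:*

*(i) networks with $\rho\le\xi$, not required to be reciprocal;*

*(ii) networks with $C$ symmetric and $\rho\le1+\xi$.*

*There are fixed parameters $c,\beta,v^*,e_{\max}$ and a constant $\gamma>0$ for which it is NP-hard to estimate $\mathbf E[\mathrm{OPT}]$ within $\gamma n$ on that class.*

Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time rule on these classes produces guarantees with expected excess cost at most $\gamma n/2$. Otherwise one could estimate $\mathbf E[\mathrm{OPT}]$ by sampling endowments and averaging the rule's cost, truncated at an $O(n)$ upper bound on $\mathrm{OPT}$.

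In (i), holdings that circulate in one direction encode a feedback arc set problem. In (ii), a slightly unstable block acts as a switch: once its first few firms recover, the rest follow at no cost. Symmetric links between such switches can simulate directed links.

## 5 Conclusion

In stable, reciprocal and diversified networks with independent bounded endowments, ruling out every bad equilibrium is asymptotically a linear programming problem. Its dual ranks the firms that need cash by weight and centrality. Relaxing stability or dropping reciprocity makes the problem NP-hard again.

The results have limits. The error bounds are additive and depend on the spread $P$ of the weights, so they do not cover networks dominated by a few very large firms. The budget problem is solved only for reciprocal block models. Its complexity on general stable reciprocal networks remains open.

## A Omitted Proofs

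**Proof of Lemma 1.** Suppose $\iota$ clears $R$, and let $Z$ be the insolvent set of an equilibrium. If $Z$ meets $R$, then the first member $i$ of $Z$ lies in $R$. Since $Z\subseteq\{j:j\succeq i\}$, requirement (2) gives $V(Z)_i\ge v^*$, a contradiction.

Next start with $Z$ equal to all firms. While some $i\in Z$ has $V(Z)_i\ge v^*$, remove it. Values only rise, so the final $V(Z)$ is an equilibrium. The order of removal shows that $\iota$ clears its solvent set. By the first paragraph, this equilibrium is minimal. ∎

**Proof of Lemma 2.** Suppose $\iota_i>0$ and firm $i$ either has no constraint or has a slack one. Subtract from $\iota$ a small positive multiple of the $i$th column of $I-C$. The infusion stays nonnegative, only the $i$th coordinate of $L\iota$ changes, and the cost strictly falls. So at an optimum, $\iota_i>0$ implies $i\in R$ and $\iota_i\le(L\iota)_i=r_i$. ∎

**A general setting.** We prove Lemma 3 and Theorem 1 for any requirement of the form (2) that satisfies the conditions below. We keep $L=(I-C)^{-1}$ and $M=L-I$, but do not assume $W=\beta M$. Write $X_i$ for the $i$th row of a matrix $X$.

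- **(H1)** $C,W\ge0$, the columns of $C$ sum to at most $c$, and $[C_{ij}/p_i]$ and $[W_{ij}/p_i]$ are symmetric.
- **(H2)** The $|b_i|$ and the row sums of $W$ are $O(1)$.
- **(H3)** $\sum_i(\|M_i\|_2+\|W_i\|_2)=O(n\sqrt h)$.
- **(H4)** $\rho\le1+\varepsilon/(2e_{\max})$.

Implied constants depend only on $c$, $P$, $e_{\max}$ and the constants in (H2) and (H3). Under (H1), $[M_{ij}/p_i]$ is symmetric. Also $(Cp)_i=p_i\sum_jC_{ji}\le cp_i$, so $M\mathbf 1\le Mp\le\mu p$. The column sums of $W$ are $O(1)$ by (H1) and (H2). Under (H4), the spectral radius of $B^\varepsilon$ is at most $1-\varepsilon/(2e_{\max}+2\varepsilon)$, so Lemma 4 applies.

A stable reciprocal equity network satisfies all four conditions. Only (H3) needs comment. The columns of $L$ sum to at most $1/(1-c)$ and its rows to at most $P/(1-c)$, so $\|L\|_2\le\sqrt P/(1-c)$. Hence

$$\sum_i\|M_i\|_2\le\sqrt n\,\|LC\|_F\le\frac{n\sqrt{Ph}}{1-c}.$$

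**Proof of Lemma 3.** Attach the multiplier $t_{is}/(Np_i)$ to constraint (5). By the symmetry of $[M_{ij}/p_i]$ and $[W_{ij}/p_i]$, the Lagrangian equals

$$\begin{aligned}G(t)&+\frac1N\sum_{i,s}\frac{x_{is}(T_i+\eta_s-t_{is})+w_{is}(t_{is}-\eta_s)}{p_i}\\&+\frac1{2N^2}\sum_{i,s,j,r}\frac{W_{ij}}{p_i}\bigl[t_{is}\theta_{is,jr}+t_{jr}\theta_{jr,is}-\min(t_{is},t_{jr})\bigr].\end{aligned}$$

Its infimum over $(x,w,\theta)$ is $G(t)$ if (6) holds, and $-\infty$ otherwise. So the two programs are dual.

The primal is feasible: take $\theta=1/2$, take $x$ large, and let $w$ absorb the excess. The dual is feasible at $t_{is}=\eta_s$, because then $M\bar t\le\varepsilon\mu p\le p$. Linear programming duality gives optimal solutions with equal values. At these solutions every term in the two sums is nonnegative, and so must vanish. This gives (a) and (b).

For (c), $\bar t\ge0$ gives $T\le p$. Multiplying $T=p-M\bar t$ by $I-C$ gives

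$$T=(I-C)p+C(T-\bar t).$$

By (6), $T-\bar t\ge-\varepsilon p$. Since $Cp\le cp$, we get $T\ge(1-c-\varepsilon c)p$. ∎

**Proof of Theorem 1.**

*Step 1: preliminary bounds.* Since $T_i>0$, Lemma 3(a) shows that $x_{is}$ and $w_{is}$ are not both positive. By (5), $x_{is}\le(d_{is}+\Theta_{is})^+=O(1)$, and then $w_{is}\le((M\bar x)_i-d_{is})^+=O(1)$. Also $t_{is}=O(1)$. Therefore

$$\sum_i\bar x_i=\mathrm{VAL}+O(\varepsilon n).\tag{8}$$

The matrix $B^\varepsilon$ is self-adjoint for the inner product with weights $(a_i+\varepsilon)/p_i$. These weights lie in $[\varepsilon/P,\,e_{\max}+\varepsilon]$. With the bound on its spectral radius, this gives $\|(I-B^\varepsilon)^{-1}\|_2=O(\varepsilon^{-3/2})$. As $N\ge\varepsilon^{-3}$,

$$\mathbf 1^\top W\zeta=O(\varepsilon n).\tag{9}$$

From now on $\hat e$, $x$ and $t$ also denote the realized vectors with entries $\hat e_{is_i}$, $x_{is_i}$ and $t_{is_i}$. Their means are $\bar e$, $\bar x$ and $\bar t$. Monotonicity of $f_i$ gives $\mathbf E|e_i-\hat e_i|\le e_{\max}/N+\varepsilon$, so

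$$\mathbf E\|L(e-\hat e)\|_1=O(\varepsilon n).\tag{10}$$

Finally, let $X$ be $M$ or $W$. Suppose the random variables $Y_{ij}$ are $O(1)$ and that, given $s_i$, those with $j\ne i$ are independent with mean zero. Bound the terms $j\ne i$ by their variance and the term $j=i$ by $O(X_{ii})$. Then (H3) gives

$$\sum_i\mathbf E\Bigl|\sum_jX_{ij}Y_{ij}\Bigr|=O\Bigl(\sum_i\|X_i\|_2\Bigr)=O(n\sqrt h).\tag{11}$$

*Step 2: the cost of the policy.* By the definition of $d$ and by (5),

$$b_i-(L(\hat e+x))_i=-\Theta_{is_i}-w_{is_i}-\bigl(M(\hat e+x-\bar e-\bar x)\bigr)_i.$$

Every $j\succeq i$ has $t_j\ge t_i$. By (7) and Lemma 4,

$$\Theta_{is_i}\ge\sum_jW_{ij}F_j(t_i)-(W\zeta)_i.$$

So the top-up of firm $i$ is at most

$$(W\zeta)_i+\Bigl|\sum_jW_{ij}\bigl(\mathbf 1_{\{t_j\ge t_i\}}-F_j(t_i)\bigr)\Bigr|+\bigl|(M(\hat e+x-\bar e-\bar x))_i\bigr|+\bigl|(L(e-\hat e))_i\bigr|.$$

Apply (9) to the first term, (11) to the next two, and (10) to the last. The top-ups have expected total $O(n(\sqrt h+\varepsilon))$. Together with (8), this is the upper bound on $\mathbf E[\mathrm{IND}]$.

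*Step 3: the lower bound.* Let $(\iota,\theta)$ be optimal in (3) for the realized endowments. It may depend on all of them. Lemma 2, with $\theta$ held fixed, gives $\iota_i=O(1)$.

Multiply (3) by $t_i/p_i\ge0$ and sum over $i$. Using symmetry and $t_i\theta_{ij}+t_j\theta_{ji}\ge\min(t_i,t_j)$, we obtain

$$\sum_j\frac{\iota_j(Lt)_j}{p_j}\ \ge\ \sum_i\frac{t_i\,(b_i-(Le)_i)}{p_i}+\frac12\sum_{i,j}\frac{W_{ij}}{p_i}\min(t_i,t_j).\tag{12}$$

By (6), $(Lt)_j\le p_j+\varepsilon+|(M(t-\bar t))_j|$. So the left side of (12) is at most $\mathrm{REL}+O(\varepsilon n+\|M(t-\bar t)\|_1)$. By (11), its expectation is at most $\mathbf E[\mathrm{REL}]+O(n(\sqrt h+\varepsilon))$.

On the right side,

$$b_i-(Le)_i=d_{is_i}-(M(\hat e-\bar e))_i-(L(e-\hat e))_i.$$

By (10) and (11), the last two terms contribute $O(n(\sqrt h+\varepsilon))$ in expectation. Moreover,

$$\mathbf E\min(t_i,t_j)\ge\frac1{N^2}\sum_{s,r}\min(t_{is},t_{jr}),$$

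with equality when $i\ne j$. So the right side of (12) has expectation at least $\mathrm{VAL}-O(n(\sqrt h+\varepsilon))$. ∎

**Proof of Proposition 1.** (i) Suppose $s<r$ and $t_{is}>t_{ir}$. Then $t_{is}>\eta_s$ and $t_{ir}<T_i+\eta_r$, so $w_{is}=x_{ir}=0$. Lemma 3(b) gives $\Theta_{is}\le\Theta_{ir}$. By (4) and (5),

$$(M\bar x)_i\le d_{is}+\Theta_{is}<d_{ir}+\Theta_{ir}\le(M\bar x)_i,$$

a contradiction.

(ii) Take as cutoff the first grade with $x_{is}>0$, if there is one. Its index is $T_i+\eta_s$, so (i) and (6) give the claim for all later grades. The formula for $x_{is}$ follows from (5) and $x_{is}w_{is}=0$.

(iii) By symmetry, $(M\bar t)_i=p_i\sum_jM_{ji}\bar t_j/p_j=p_i\pi_i$. ∎

**Proof of Theorem 2.** The matrix $\overline C$ is reciprocal, with weights proportional to $\nu_\ell\,\mathbf E\deg_j$ for $j$ in block $\ell$. It has $P=O(1)$ and $h=O(1/n)$. Let $\overline L$, $\overline M$ and $\overline W$ be the associated matrices. The entries of the last two depend only on blocks and are $O(1/n)$. Write $\|X\|_\square=\max\{\|Xy\|_1:\|y\|_\infty\le1\}$. The probabilistic assertions below hold with probability tending to one.

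*Step 1: the two networks are close.* By Chernoff's bound, every firm's number of links to and from each block is $1+o(1)$ times its mean. Hence $Cp\le\frac{1+c}2p$, and the row sums of $L$ are $O(1)$. With $\psi_j=\mathbf E\deg_j=\Theta(nq_n)$,

$$C_{ij}-\overline C_{ij}=cA_{ij}\Bigl(\frac1{\deg_j}-\frac1{\psi_j}\Bigr)+\frac{c(A_{ij}-\mathbf EA_{ij})}{\psi_j}.$$

The absolute entries of the first matrix sum to $c\sum_j|\deg_j-\psi_j|/\psi_j$, which has mean $O(n/\sqrt{nq_n})$.

Test the second matrix against a fixed pair of sign vectors. The result is a sum of independent centered terms of size $O(1/(nq_n))$, with total variance $O(1/q_n)$. Bernstein's inequality and a union bound over the $4^n$ pairs bound its $\square$-norm by $O(n/\sqrt{nq_n})$.

Thus $\|C-\overline C\|_\square=o(n/\log n)$. Now $L-\overline L=L(C-\overline C)\overline L$, where $L$ has bounded column sums and $\overline L$ has bounded row sums. So $\Delta=L-\overline L$ also has $\|\Delta\|_\square=o(n/\log n)$.

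*Step 2: transfer.* For every order,

$$\sum_i\Bigl|\sum_{j\succeq i}\Delta_{ij}\Bigr|\le(2+\log_2n)\|\Delta\|_\square.$$

This is a standard triangular truncation bound (cf. Kwapień and Pełczyński, 1970). To prove it, write positions in binary and classify the pairs $j\succ i$ by the first digit at which they differ. Each class, and also the diagonal, is a union of rectangles with disjoint row sets and disjoint column sets. Give each rectangle an independent random sign, multiply its rows and columns by that sign, and set the remaining rows and columns to zero. The expectation is the restriction of $\Delta$ to the class, which therefore has norm at most $\|\Delta\|_\square$.

Requirement (2) reads $(L(e+\iota))_i-\beta\sum_{j\succeq i}L_{ij}\ge v^*$. So the total violation of (2) differs by $o(n)$ between the two networks, uniformly over orders, initial segments and infusions with entries $O(1)$. Violations can be repaired by top-ups. Planned cash is $O(1)$, and so are cheapest infusions, by Lemma 2.

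It follows that the index policy's costs on $C$ and $\overline C$ differ by $o(n)$. So do the least costs of clearing a set $R$, uniformly in $R$. Theorem 1 for $\overline C$ and Markov's inequality now give (a).

*Step 3: cutoffs suffice.* Let $R$ be the solvent set of the minimal equilibrium after the best infusion of cost at most $Kn$. By Lemma 1 and Step 2, $R$ can be cleared in $\overline C$ at cost $Kn+o(n)$.

In $\overline C$, a richer firm outside $R$ can exchange its position and cash with a poorer firm of the same block inside $R$. This preserves (2). So we may take $R$ to consist of the richest firms in each block.

Fix an integer $J$. Round the cutoffs up to points $u_k\in\{0,1/J,\dots,1\}$, keeping in block $k$ the firms with $U_i>u_k$. This removes at most $2n/J$ firms. Moving them to the end of the order raises the cost by at most $2\beta\mu n/J$.

*Step 4: the policy for given cutoffs.* Fix one of the $(J+1)^m$ cutoff vectors. Let $R$ be the firms above the cutoffs and $S$ the others. Condition on $R$ and on the endowments in $S$. By Lemma 2, the cheapest way to clear $R$ in $\overline C$ gives no cash to $S$. It is therefore a problem of the form (2) on $R$, with matrices $\overline L_{RR}$ and $\overline W_{RR}$ and with

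$$b_i=v^*+\beta+\sum_{j\in S}\bigl(\overline W_{ij}-\overline M_{ij}e_j\bigr).$$

Here $\overline L_{RR}=(I-C')^{-1}$, where

$$C'=\overline C_{RR}+\overline C_{RS}(I-\overline C_{SS})^{-1}\overline C_{SR}.$$

This matrix is nonnegative and reciprocal with the same weights. Its columns sum to at most $c$, because $\mathbf 1^\top\overline C_{RS}\le\mathbf 1^\top(I-\overline C_{SS})$. So (H1)–(H3) hold with $h=1/n$.

The conditional endowments are independent, with slope at least $a_k(1-u_k)$ in block $k$. The fraction of block $\ell$ that lies in $R$ is at most $(1+n^{-1/3})(1-u_\ell)$. On block-constant vectors, the factors $(1-u_\ell)/(1-u_k)$ are a similarity transformation. So the new spectral radius is at most $1+n^{-1/3}$, and (H4) holds for large $n$.

By the general form of Theorem 1 and by Step 2, the index policy for this problem clears $R$ in $C$ within $o(n)$ of the least cost. Compute this policy for every cutoff vector. Among those that cost at most $(K+\gamma)n$, choose one with $R$ largest. For $J>2(1+\beta\mu)/\gamma$, Step 3 gives (b). ∎

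**Proof of Corollary 1.** A set $Z$ is an equilibrium default set exactly when $Z=\{i:e_i+\iota_i<b_i+\sum_{j\in Z}W_{ij}\}$. The proof of Lemma 1 applies unchanged, and (H1)–(H4) hold with $C=0$. Then $M=0$ and $T=p$. If $W$ is symmetric, the minimax theorem gives

$$\mathrm{REL}=\min_\theta\sum_i\Bigl(b_i-e_i+\sum_jW_{ij}\theta_{ij}\Bigr)^+=\max_{t\in[0,1]^n}\Bigl\{\sum_it_i(b_i-e_i)+\frac12\sum_{i,j}W_{ij}\min(t_i,t_j)\Bigr\}.$$

The last objective is the average, over $\tau\in[0,1]$, of its values at the indicators of $\{i:t_i>\tau\}$. So it is maximized at an indicator. ∎

**Proof of Theorem 3.**

*Step 1: the source problem.* There is $\gamma_0>0$ such that it is NP-hard to estimate the minimum vertex cover of a 3-regular graph on $m$ vertices within $\gamma_0m$ (Chlebík and Chlebíková, 2006).

Following Karp (1972), form a digraph $H$ with an arc $v^-\to v^+$ for each vertex $v$, and an arc $v^+\to v'^-$ for each ordered pair of neighbors $v,v'$. It has $2m$ nodes and $4m$ arcs. Each node has in-degree 3 and out-degree 1, or the reverse. Call an arc *backward* in an order if its head precedes its tail. The least number $\varphi$ of backward arcs equals the size of a minimum vertex cover.

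*Step 2: making cash pass-through negligible.* Let $X\ge0$ have row and column sums at most one. Let the $r_i$ be independent, with $|r_i|\le r_{\max}$ and quantile functions of slope at least $a$. Define

$$Q=\min_\prec\sum_i\Bigl(r_i+\sum_{j\succeq i}X_{ij}\Bigr)^+.$$

Take $C=cX$, $\beta=1/c$, $v^*=1$ and $e=(1+\beta)(I-C)\mathbf 1-r$. For small $c$, the endowments lie in $[0,1+\beta+r_{\max}]$. Requirement (2) becomes

$$(L\iota)_i\ge r_i+(Mr)_i+\sum_{j\succeq i}W_{ij}.$$

Both $M$ and $W-X$ are nonnegative, with row and column sums at most $\mu$. Paying each firm the positive part of the right side shows that $\mathrm{OPT}\le Q+(r_{\max}+1)\mu n$. Conversely, $L\iota\ge0$, so any guarantee has

$$(1+\mu)\sum_i\iota_i\ge\sum_i(L\iota)_i\ge Q-r_{\max}\mu n.$$

Since $Q\le(r_{\max}+1)n$, we conclude that

$$|\mathrm{OPT}-Q|\le(2r_{\max}+1)\mu n,\qquad\rho\le\frac{1+\mu}a,\qquad h\le\max_{i,j}X_{ij}.\tag{13}$$

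The bound on $\rho$ comes from the row sums of $B$. Below, firms come in at most $6m$ blocks of size $D\ge6m$, and $X_{ij}\le1/D$. Hence $h\le n^{-1/2}$.

*Step 3: class (i).* Create one block for each node of $H$, so $n=2mD$. Set $X_{ij}=1/(3D)$ if $H$ has an arc from the block of $j$ to the block of $i$, and $X_{ij}=0$ otherwise. Let $r_i$ be uniform on $[0,a]$, with $a\ge2/\xi$.

Every order has at least $D^2\varphi$ backward pairs of firms, as one sees by drawing a random representative of each block. Keeping blocks contiguous attains this number. So

$$\frac{\mathbf E[Q]}n=\frac a2+\frac\varphi{6m}.$$

Put $\gamma=\gamma_0/12$, and choose $c\le1/2$ with $(2a+1)\mu\le\gamma$. By (13), $\rho\le\xi$, and an estimate of $\mathbf E[\mathrm{OPT}]$ within $\gamma n$ determines $\varphi$ within $\gamma_0m$.

*Step 4: an undirected ordering problem.* We simulate arcs by one-way gadgets, an idea used for target sets by Chen (2009). Take the nodes of $H$ and one new node $\alpha$ for each arc $v\to v'$, for a total of $6m$ nodes. Define a symmetric matrix $Y$ by $Y_{\alpha v}=2/7$ and $Y_{\alpha v'}=1/7$, with all other entries zero. Its rows sum to at most one.

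An arc node has weight $\omega_\alpha=3$ and tolerance $\kappa_\alpha=1/7$. A node $v$ of $H$ has $\omega_v=1$ and $\kappa_v=\frac27\operatorname{outdeg}(v)$. We claim that

$$\min_\prec\sum_k\omega_k\Bigl(\sum_{\ell\succ k}Y_{k\ell}-\kappa_k\Bigr)^+=\frac\varphi7.\tag{14}$$

For the upper bound, take an optimal order of $H$ and place each arc node right after its tail. Arc nodes contribute nothing, and each node of $H$ contributes $1/7$ for each backward arc into it.

For the lower bound, call an arc node *early* if it precedes its tail and *late* if it follows its head. Seven times the term of $v$ is at least the number of late arcs into $v$ minus twice the number of early arcs out of $v$. Seven times the term of an early arc node is at least 3. So seven times the total is at least the number of early arcs plus the number of late arcs. Every backward arc is early or late, which proves (14).

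*Step 5: class (ii).* Fix small rationals $\lambda$ and $\delta$, and take $D$ with $\lambda D$ an integer. Create one block for each of the $6m$ nodes. Set $X_{ij}=(1-\delta)/D$ within a block, including $i=j$, and $X_{ij}=\delta Y_{k\ell}/D$ between blocks $k\ne\ell$. This matrix is symmetric.

Let $\chi_k$ equal $-\kappa_k$ on $[0,\omega_k\lambda]$, equal $-1$ on $[\omega_k\lambda+\lambda^2,1]$, and be linear in between. For $i$ in block $k$, put

$$r_i=-(1-\delta)(1-u_i)+\delta\chi_k(u_i),\qquad u_i=1-U_i.$$

Then $|r_i|\le1$. As a function of $u_i$, its slope lies between $a=1-\delta-\delta/\lambda^2>0$ and 1.

The value $Q$ is 1-Lipschitz in $r$ for the $\ell_1$ norm, and it is invariant under permutations within blocks. So we may replace the sorted $u_i$ in each block by $1/D,2/D,\dots,1$, at an expected error of $O(n/\sqrt D)$.

Fix the positions occupied by each block. The exposure $\sum_{j\succeq i}X_{ij}$ decreases along the positions of a block. By convexity of the positive part, it is optimal to fill them in increasing order of $r_i$. The $s$th firm of block $k$ then contributes, up to $1/D$,

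$$\delta\Bigl(\chi_k(s/D)+\sum_\ell Y_{k\ell}z_\ell\Bigr)^+,$$

where $z_\ell$ is the fraction of block $\ell$ that comes later. Call the first $\omega_k\lambda D$ firms of the block its *triggers*. Of the remaining firms in the block, at most $\lambda^2D$ have a nonzero term, and each such term is at most $\delta$.

Placing the blocks contiguously, in an order that attains (14), gives a total of at most $\delta\lambda D\varphi/7+\delta\lambda^2n$.

Conversely, given any order, rank the blocks by the position of their last trigger. At a trigger of block $k$, every block $\ell$ ranked later has $z_\ell\ge1-3\lambda$. So that trigger contributes at least

$$\delta\Bigl(\sum_{\ell\succ k}Y_{k\ell}-\kappa_k\Bigr)^+-3\delta\lambda.$$

There are at most $3\lambda n$ triggers. By (14), the total is at least $\delta\lambda D\varphi/7-9\delta\lambda^2n$. Since $n=6mD$,

$$\Bigl|\frac{\mathbf E[Q]}n-\frac{\delta\lambda\varphi}{42m}\Bigr|\le9\delta\lambda^2+O(D^{-1/2}).$$

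Now choose the constants in turn. Take $\lambda\le1/4$ with $9\lambda\le\gamma_0/168$. Take $\delta$ so small that $a>1/(1+\xi)$, and put $\gamma=\delta\lambda\gamma_0/168$. Take $c$ so small that $3\mu\le\gamma$ and $(1+\mu)/a\le1+\xi$. Finally take $D=O(m)$ so large that the $O(D^{-1/2})$ term is at most $\gamma$.

By (13), $\rho\le1+\xi$. An estimate of $\mathbf E[\mathrm{OPT}]$ within $\gamma n$ determines $\delta\lambda\varphi/(42m)$ within $4\gamma$, and hence $\varphi$ within $\gamma_0m$. ∎
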